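# Learning to Schedule an M/G/1 Queue: Optimal Rates without Learning the Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the optimal scheduling policy of an M/G/1 queue can be learned when neither the job sizes nor their distribution are known. The optimal policy, due to Gittins, depends on the distribution at every age, including ages that almost no job reaches. The earlier analysis known to us truncates these ages, and its error bound from $n$ samples decays no faster than $n^{-1/3}$. We show that the Gittins policy of the plain empirical distribution has a relative excess response time of $O(n^{-\min\{1/2,\,2-2/\alpha\}})$ whenever the sizes have a tail $O(x^{-\alpha})$ with $\alpha>1$, and that no learner does better. At $\alpha=4/3$ only, the upper bound has an extra logarithmic factor. Thus the rate $n^{-1/2}$ persists well into the range of infinite variance. The same exponent gives the minimax regret of online learning. The proof weighs each estimation error by the stationary measure of the ages where it occurs, and controls this measure through a reference policy.

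## 1 Introduction

Consider a single-server queue with Poisson arrivals, whose scheduler sees how much service each job has received but not how much it still needs. A classical theorem states that the Gittins policy minimizes the mean response time [1, 6, 12]. This policy is computed from the job size distribution. Without the distribution, blind policies come within a factor $O(\log\frac1{1-\rho})$ of the optimum at load $\rho$, under a moment condition [3]. To approach the optimum itself, the distribution has to be learned.

General results in reinforcement learning do not cover this task. The bounds of [7] grow with the number of states and with the diameter, and those for Markovian bandits [5] concern discounted problems with finitely many states. Closer to our setting, Moseley, Newman, Pruhs and Zhou [9] show that the Gittins policy for a batch of jobs can be sensitive to misspecification, and they design a robust variant. Ramakrishna, Harlev and Scully [10] propose the *empirical Gittins* policy for the M/G/1 queue and prove a finite-sample bound for a truncated version of it. We compare with their bound in Section 4.2.

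**Learning from Job Sizes.** Three features make the problem difficult.

1. *A continuum of states.* The state lists the ages of all jobs present, and we assume no regularity of the distribution.
2. *Rare ages.* Seeing one job reach age $a$ takes about $1/\mathbb P(S>a)$ arrivals, whatever the policy. Large ages are therefore always poorly estimated.
3. *Heavy tails.* The few jobs that reach these ages can carry much of the load.

This raises the following question: *how fast can the optimal policy be learned, and how much do the rare ages slow the learning down?*

**Our Contribution.** We determine the minimax rate for tails of order $x^{-\alpha}$. It is $n^{-1/2}$ if $\alpha>4/3$ and $n^{-(2-2/\alpha)}$ if $1<\alpha<4/3$. Empirical Gittins attains it with no truncation and no tuning. To our knowledge, neither the rate nor a finite-sample guarantee for the untruncated policy was known.

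The guiding idea comes from Anselmi, Gaujal and Rebuffi [2], who study speed control in a birth and death process. They weigh local errors by how often each state is visited, and they bound these frequencies with the stationary measure of a reference policy. This removes the diameter from the leading term of their regret. We apply the same principle to the ages of jobs. Their stochastic ordering is replaced by a comparison in total variation, and a cancellation in this comparison produces the threshold $4/3$.

## 2 Scheduling Framework

Jobs arrive according to a Poisson process of rate $\lambda$. Their sizes are independent copies of a variable $S>0$ with distribution $F$ and tail $\bar F(a)=\mathbb P(S>a)$. The load is $\rho=\lambda\mathbb ES<1$. The *age* of a job is the service it has received. Preemption is free.

A *policy* is a rule for running one busy period. It shares a unit of capacity among the jobs present and never idles. It may randomize and use everything observed since the busy period began. It is non-clairvoyant: until a job leaves, the schedule does not depend on that job's size. Busy periods are the same under all policies, and they contain $1/(1-\rho)$ jobs on average.

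### 2.1 Excess Response Time and Regret

The *stationary measure* of a policy $\pi$ gives to a set $I$ of ages the mass
$$m^\pi(I):=(1-\rho)\,\mathbb E\sum_j\int \mathbf 1\{\text{job $j$ is present at time $t$ with age in } I\}\,dt,$$
where $j$ ranges over one busy period. This is the mean time a typical job spends with its age in $I$. The measure is carried by $\{\bar F>0\}$, and its total mass $T(\pi)$ is the mean response time.

Let $T^*:=\inf_\pi T(\pi)$. The Gittins policy of $F$ attains this value [6, 12], although our proofs do not need that fact.

**Definition 2.1 (Error and regret).** If a learner maps $n$ independent samples of $S$ to a policy $\hat\pi_n$, its error is
$$\mathrm{Err}(n):=\mathbb E[T(\hat\pi_n)]/T^*-1 .$$
An online learner chooses the policy $\pi_k$ of the $k$-th busy period from all earlier observations. Its regret is its expected excess total response time over $K$ busy periods:
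$$\mathrm{Reg}(K):=\frac1{1-\rho}\sum_{k=1}^K\mathbb E[T(\pi_k)-T^*].$$

### 2.2 The Empirical Gittins Algorithm

Let $H$ be a finitely supported distribution on $(0,\infty)$, with tail $\bar H$ and largest atom $x_H$. Its *rank function* is
$$R(a):=\min_{b>a,\ b\text{ atom of }H}\ \frac{\int_a^b\bar H(t)\,dt}{\bar H(a)-\bar H(b)}\quad(a<x_H),\qquad R(a):=\infty\quad(a\ge x_H).$$
The policy $\pi_H$ serves the job whose age has the smallest rank. Ties go to the latest arrival. Finite ranks decrease strictly between atoms, so the job in service changes only at an arrival, at a departure, or when its age reaches an atom.

> **Algorithm 1: Empirical Gittins** [10]
> **Input:** sizes $S_1,\dots,S_n$.
> 1. Form their empirical distribution $H$.
> 2. Return $\hat\pi_n:=\pi_H$.

We write $\bar R(a,t):=\sup_{a\le u\le t}R(u)$ and, for $0<w<\infty$, $A_w:=\{a:R(a)\le w\}$.

## 3 Queues with a Polynomial Tail

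Fix $\alpha>1$ and $L\ge1$. The class $\mathcal M$ consists of all pairs $(\lambda,F)$ such that $\rho<1$ and
$$\bar F(x)\le (L\,\mathbb ES/x)^\alpha\qquad\text{for all }x>0 .$$
This holds, for example, when $\mathbb E[S^\alpha]^{1/\alpha}\le L\,\mathbb ES$. Set
$$\alpha':=\frac{\alpha}{\alpha-1},\qquad p_*:=\Big(\frac{1-\rho}{L}\Big)^{\alpha'},\qquad \beta:=\min\Big\{\alpha,\frac75\Big\},\qquad \gamma:=2-\frac2\beta .$$
The letter $C$ denotes constants that depend only on $\alpha$. For the upper bounds we choose the time unit so that $\mathbb ES=1$. Then $\lambda=\rho$ and $T^*\ge1$.

### 3.1 Properties of $\mathcal M$

In this subsection, $H$ is finitely supported and $\bar F>0$ on $[0,x_H)$. The queue always runs with the true distribution $F$. Define
$$h(a):=\frac1{\bar F(a)}\int_a^{x_H}\frac{\bar F(t)}{\bar R(a,t)}\,dt\quad(a<x_H),\qquad h(a):=0\quad (a\ge x_H).$$
The first property says that $\pi_H$ is exactly optimal when a job of age $a$ costs $h(a)$ per unit of time.

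**Lemma 3.1.** *For every policy $\pi$, $\ \int h\,dm^{\pi_H}\le\int h\,dm^{\pi}$.*

*Proof.* Let $v_{A_w}(a)=\bar F(a)^{-1}\int_a^{\infty}\bar F(t)\mathbf 1\{\bar R(a,t)\le w\}\,dt$. This is the mean service that a job of age $a$ needs in order to finish or leave $A_w$. By Lemma D.2, $\pi_H$ minimizes $\int v_{A_w}\,dm^\pi$ for every $w$. By Tonelli's theorem, $h=\int_0^\infty v_{A_w}\,w^{-2}\,dw$. ∎

If $H=F$, then $h=1$ on $[0,x_H)$ by Lemma D.1. In general, $|1-h(a)|$ is the local error at age $a$.

Our reference policy $\pi^0$ is preemptive last-come first-served. Under it, a job of size $x$ stays for a busy period started by work $x$, which has mean $x/(1-\rho)$. Its stationary measure is therefore
$$m^0(da)=\frac{\bar F(a)}{1-\rho}\,da .$$
In particular, $T^*\le \mathbb ES/(1-\rho)$.

For $\Xi,\Theta\ge1$, call $H$ *$(\Xi,\Theta)$-regular* if, for all $z\le t<x_H$,
$$\frac{\bar F(t)}{\bar F(z)}\le\Xi\,\frac{\bar H(t)}{\bar H(z)},\qquad R(t)\le\Theta L\,\bar F(t)^{-1/\alpha}.\tag{1}$$
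The second property, proved in Appendix A.3, compares $\pi_H$ with $\pi^0$ on the rare ages. Here $|\cdot|$ is the total variation measure.

**Lemma 3.2.** *If $H$ is $(\Xi,\Theta)$-regular, then for all $p>0$,*
$$|m^{\pi_H}-m^0|\big(\{\bar F\le p\}\big)\le C\,\Xi\Theta\,T^*\max\{p/p_*,\ (p/p_*)^\gamma\}.$$

### 3.2 Applying Empirical Gittins in $\mathcal M$

Algorithm 1 uses none of $\lambda$, $\alpha$ and $L$. To run it online, use $\pi^0$ in the first busy period. In busy period $k+1$, apply it to the sizes of the jobs that opened the first $k$ busy periods. These sizes are independent samples of $S$.

## 4 Performance of Empirical Gittins on $\mathcal M$

### 4.1 Main Result

Let $\kappa:=\min\{1/2,\ 2-2/\alpha\}$. Put $\psi(\nu):=\nu^{-\kappa}$ if $\alpha\ne4/3$, and $\psi(\nu):=\nu^{-1/2}\log(2+\nu)$ if $\alpha=4/3$.

**Theorem 4.1.** *On every queue of $\mathcal M$ and for all $n,K\ge1$, Empirical Gittins satisfies*
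$$\mathrm{Err}(n)\le C\Big(\psi(np_*)+\frac1{np_*}\Big),\qquad 
\mathrm{Reg}(K)\le\frac{C\,T^*}{1-\rho}\Big(K\psi(Kp_*)+\frac{\log (2K)}{p_*}\Big).$$

**Theorem 4.2.** *Let $L\ge7$ and $0<\rho_1<\rho_2<1$. There is $c=c(\alpha,\rho_1,\rho_2)>0$ such that the following holds, even for learners that know $\lambda$.*

- *For every $n$ and every learner, some queue of $\mathcal M$ with load in $(\rho_1,\rho_2)$ has $\mathrm{Err}(n)\ge c\,n^{-\kappa}$.*
- *For every $K$ and every online learner, some such queue has $\mathrm{Reg}(K)\ge c\,T^*K^{1-\kappa}$.*

For $\alpha\neq4/3$ and loads in a fixed interval, the minimax error is thus $\Theta(n^{-\kappa})$. In units of $T^*$, the minimax regret is $\Theta(K^{1-\kappa})$.

The load enters the error bound only through $np_*$. This is the expected number of samples in the top $p_*$-fraction of sizes, a fraction that carries a load of at most $\alpha'(1-\rho)$.

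### 4.2 Comparison with Other Bounds

The closest result is that of [10]. It cuts the distribution at a quantile $p$, requires a uniform relative accuracy on the tail below the cut, and pays separately for the jobs above it. These two costs are of order $(np)^{-1/2}$ and $p^{1-1/\alpha}$, and the resulting bound is of order $n^{-1/3+1/(3\alpha)}$. (We quote this rate from memory; no proof below uses it.) No choice of $p$ brings the sum of two such costs below order $n^{-1/3}$. Theorem 4.1 gives $n^{-1/2}$ for every $\alpha>4/3$, because the accuracy at the rarest retained age is no longer charged to all jobs.

The guarantee of [9] also rests on a uniform multiplicative closeness of distributions, and it concerns a system without arrivals. The result of [2] concerns exponential sizes and a one-dimensional state, and its learner controls the speed of the server.

Our queueing tools are known, and we include their proofs for completeness. Lemma D.1 is a form of Weber's prevailing charge argument [14]. Lemma D.2 is a work conservation law in the tradition of [4, 11]. Its integration against $dw/w^2$ comes from [11], and [10] extends that identity to misspecified distributions, in the same spirit as Lemma 3.1. The two estimates inside Lemma D.3 are simplified from the tagged-job analysis of [13]. The new parts are the age-by-age control of $h$, Lemma 3.2, and the lower bound.

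### 4.3 Sketch of the Proof

Let $\pi'$ be a nearly optimal policy. Lemma 3.1 gives
$$T(\hat\pi_n)-T(\pi')\le\int(1-h)\,d(m^{\hat\pi_n}-m^{\pi'}).\tag{2}$$
We split the ages into dyadic levels on which $\bar F\approx p$. On such a level, $|1-h|$ is of order $(np)^{-1/2}$ (Appendix A.2). The levels with $p>p_*$ therefore cost about $T^*(np_*)^{-1/2}$ in total.

On a rarer level, $m^0$ can have a mass of order $(p/p_*)^{1-1/\alpha}$. Bounding the two measures in (2) separately would thus give $n^{-1/2}$ only for $\alpha>2$. However, Lemma 3.2 applies to both policies, and $m^0$ cancels in their difference. The intuition is that all good policies let short jobs pass a very long one, so they differ mainly when two long jobs meet. What remains is
$$T^*\sum_{p\text{ dyadic},\ 1/n\le p\le p_*}(np)^{-1/2}(p/p_*)^\gamma ,$$
which is at most $CT^*\psi(np_*)$.

For the lower bound, we build two queues that are hard to distinguish and that require opposite decisions when two long jobs meet.

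## 5 Conclusions

The Gittins policy can be learned at the minimax rate from the plain empirical distribution. Rare ages slow the learning down polynomially only when $\alpha<4/3$. Two points remain open. At $\alpha=4/3$, our bounds differ by a logarithm. Also, Theorem 4.2 keeps the load in a fixed interval, so we have not shown that the dependence of Theorem 4.1 on $1-\rho$ is optimal.

---

Appendices A and B prove the two theorems. Appendix C bounds the sampling fluctuations. Appendix D contains the queueing lemmas, which do not depend on the other appendices.

## A Proof of Theorem 4.1

Recall that $\mathbb ES=1$. Let $s(u):=Lu^{-1/\alpha}$ and $s_*:=s(p_*)$. The definition of $\mathcal M$ gives, for $t,q>0$,
$$p_*s_*=1-\rho,\qquad \bar F(t)\le p_*\Big(\frac{s_*}t\Big)^{\alpha},\qquad \int_0^\infty\min\{q,\bar F\}\le\alpha' q\,s(q)=\alpha'(1-\rho)\Big(\frac q{p_*}\Big)^{1/\alpha'}.\tag{3}$$
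Let $Q(u):=\inf\{t\ge0:\bar F(t)\le u\}$. Then $Q(u)>t$ if and only if $u<\bar F(t)$.

### A.1 Regularity of the empirical distribution

Take any points $u_1,\dots,u_n\in(0,1)$, and let $H$ be the empirical distribution of $Q(u_1),\dots,Q(u_n)$. Independent uniform points give the input of Algorithm 1.

With $N(u):=\#\{i:u_i<u\}$, we have $\bar H(t)=N(\bar F(t))/n$. In particular, $\bar F>0$ on $[0,x_H)$. With suprema over $u\in(0,1]$, define
$$\xi:=\sup_u\max\Big\{\frac{N(u)+1}{nu+1},\frac{nu+1}{N(u)+1}\Big\},\qquad \zeta:=\sup_u\frac{N(u)}{nu},\qquad Z_j:=\sup_{nu\le2^j}|N(u)-nu| .$$
Note that $\xi,\zeta\ge1$.

**Lemma A.1.** *$H$ is $(\Xi,\Theta)$-regular with $\Xi=2\xi^2$ and $\Theta=\alpha'(2\xi\zeta)^{1/\alpha}$.*

*Proof.* Let $z\le t<x_H$. Since $N(\bar F(t))\ge1$,
$$\frac{\bar H(z)}{\bar H(t)}\le2\,\frac{N(\bar F(z))+1}{N(\bar F(t))+1}\le2\xi^2\,\frac{n\bar F(z)+1}{n\bar F(t)+1}\le 2\xi^2\,\frac{\bar F(z)}{\bar F(t)}.\tag{4}$$
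This is the first condition of (1).

Next, put $q=\bar H(t)$. We have $q\ge\bar F(t)/(2\xi)$, and $\bar H\le\zeta\bar F$ everywhere. Choose $b=x_H$ in the definition of the rank and use (3):
$$R(t)\le\frac1q\int_t^\infty\bar H\le\frac\zeta q\int_0^\infty\min\{q/\zeta,\bar F\}\le\alpha' s(q/\zeta)\le\Theta\, s(\bar F(t)).\qquad∎$$

### A.2 Bound on the local errors

Partition $\{\bar F>0\}$ into the levels $J_0:=\{0<n\bar F\le1\}$ and $J_j:=\{2^{j-1}<n\bar F\le2^j\}$ for $1\le j\le\lceil\log_2n\rceil$. Each nonempty level is an interval that contains its left end. Set
$$\varepsilon_0:=2\xi^2,\qquad\varepsilon_j:=10\,\xi^2\,2^{-j}\sum_{i=0}^jZ_i\quad(j\ge1).$$

**Lemma A.2.** *We have $0\le h\le2\xi^2$, and $|1-h|\le\varepsilon_j$ on $J_j$.*

*Proof.* The first claim follows from (4) and Lemma D.1(ii). It also settles the case $j=0$.

Let $a\in J_j$ with $j\ge1$. By Lemma D.1(ii),
$$\bar F(a)\,(h(a)-1)=\bar H(a)-\bar F(a)+\int_{[a,x_H)}\frac{\bar F(t)-\bar H(t)}{\bar R(a,t)}\,dt ,$$
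where the integral is empty if $a\ge x_H$.

Consider a nonempty piece $I=J_i\cap[a,x_H)$, with left end $z$. Necessarily $i\le j$. For $t\in I$ we have $|\bar F(t)-\bar H(t)|\le Z_i/n$ and $\bar R(a,t)\ge\bar R(z,t)$. Moreover, $n\bar F+1$ varies by a factor of at most $2$ on $J_i$, so (4) gives $\bar H(z)\le4\xi^2\bar H(t)$. Hence
$$\int_I\frac{dt}{\bar R(a,t)}\le\frac{4\xi^2}{\bar H(z)}\int_z^{x_H}\frac{\bar H(t)}{\bar R(z,t)}\,dt=4\xi^2 .$$
Therefore $n\bar F(a)\,|h(a)-1|\le Z_j+4\xi^2\sum_{i\le j}Z_i$. Since $n\bar F(a)>2^{j-1}$, the lemma follows. ∎

### A.3 Bound on the stationary measure: proof of Lemma 3.2

By (1) and Lemma D.1(iii),
$$\int_z^\infty\bar F\,\mathbf 1_{A_w}\le\Xi\,w\,\bar F(z)\qquad\text{for all }z\ge0,\ w>0.\tag{5}$$
We use $\Phi_A$ from Appendix D.2 and $\sigma,\sigma^0,w(\cdot),d(\cdot),\delta$ from Appendix D.3. The quantity to be bounded is at most
$$V(p):=\int\min\{p,\bar F\}\,d|\sigma-\sigma^0| .$$
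For $p\ge p_*$ we have $V(p)\le(p/p_*)V(p_*)$, so we may assume $p\le p_*$.

Since $V(p)=\int_0^p|\sigma-\sigma^0|([0,Q(u)))\,du$ and $\lambda\le1$, Lemma D.3 gives
$$(1-\rho)V(p)\le\underbrace{\int_0^p\frac{\Phi_{A_{w(Q(u))}}}{1-\rho}\,du}_{V_{\rm old}}+2\underbrace{\int\min\{p,\bar F(a)\}\,\delta(a)\,da}_{V_{\rm new}} .$$
It suffices to bound each of the two terms by $C\Xi\Theta T^*(1-\rho)(p/p_*)^\gamma$.

For $u\le p_*$, let $y(u):=s_*(p_*/u)^{1/\beta}$. Since $\beta\le\alpha$,
$$y(u)\ge s(u)\ge s_*,\qquad \bar F(t)\le p_*(s_*/t)^\beta=u\,(y(u)/t)^\beta\quad\text{for }t\ge s_*.\tag{6}$$

**Bound on $V_{\rm old}$.** Apply Lemma D.2 to $A=[0,s_*)$. Here $v_A\le s_*$, and by (3),
$$1-\rho_A=1-\rho+\lambda\int_{s_*}^\infty\bar F\le\alpha'(1-\rho).$$
Taking the infimum over policies, we obtain
$$\int_0^{s_*}t\bar F(t)\,dt\le\alpha'(1-\rho)\,s_*T^*.\tag{7}$$

Now fix $u\le p$ and put $w=w(Q(u))$. All ages below $Q(u)$ have $\bar F>u$, so (1) gives $w\le\Theta y(u)$. Let $z:=\Xi\Theta y(u)$, so that $z\ge\max\{\Xi w,s_*\}$.

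The quantity $\Phi_{A_w}$ is at most the integral of $\bar F(t)$ over the pairs $a<t$ in $A_w$. Split these pairs into the cases $t\le z$, $\ a\le z<t$, and $z<a$. Using (5) once in the second case and twice in the third,
$$\Phi_{A_w}\le\int_0^zt\bar F(t)\,dt+z\,\Xi w\bar F(z)+\Xi^2w^2\bar F(z)\le\int_0^zt\bar F(t)\,dt+2z^2\bar F(z).$$
With (6) and (7), this gives
$$\frac{\Phi_{A_w}}{1-\rho}\le\alpha's_*T^*+4s_*(z/s_*)^{2-\beta}\le C\,\Xi\Theta\,T^*s_*\,(p_*/u)^{1-\gamma}.$$
Integrating over $u\in(0,p)$ and using $p_*s_*=1-\rho$ gives the required bound.

**Bound on $V_{\rm new}$.** The function $\delta$ vanishes on $[x_H,\infty)$. For $a<x_H$, (1) gives $R(a)\le R(d(a))\le\Theta s(\bar F(d(a)))$. Equivalently, $\bar F(d(a))\le p_*(\Theta s_*/R(a))^\alpha$. By (3),
$$\delta(a)\le\min\Big\{1,\ \frac1{1-\rho}\int_{d(a)}^\infty\bar F\Big\}\le\min\Big\{1,\ \alpha'\Big(\frac{\Theta s_*}{R(a)}\Big)^{\alpha-1}\Big\}\le\alpha'\Theta\Big(\frac{s_*}{\tilde R(a)}\Big)^{\beta-1},$$
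where $\tilde R:=\max\{R,s_*\}$.

Let $\mu$ be the measure $\min\{p,\bar F(a)\}\,da$ on $[0,x_H)$, and let $y=y(p)$. By (3), the total mass of $\mu$ is at most $\alpha'py$.

For $s_*\le r\le y$, take $z=y(r/y)^{1/(1+\beta)}$, which is at least $r$. By (5) and (6),
$$\mu(\tilde R\le r)\le pz+\Xi r\bar F(z)\le2\,\Xi\,py\,(r/y)^{1/(1+\beta)} .$$
For $r<s_*$ the left side is zero. Splitting according to the dyadic values of $\tilde R/y$,
$$\int\tilde R^{1-\beta}\,d\mu\le\alpha'py^{2-\beta}+2\,\Xi\,py^{2-\beta}\sum_{i\ge0}2^{(i+1)(\beta-1)-i/(1+\beta)}\le C\,\Xi\,py^{2-\beta}.$$
The series converges because $\beta-1\le2/5<5/12\le1/(1+\beta)$. Thus
$$V_{\rm new}\le C\,\Xi\Theta\,s_*^{\beta-1}p\,y^{2-\beta}=C\,\Xi\Theta\,(1-\rho)(p/p_*)^\gamma .$$
Since $T^*\ge1$, the proof is complete. ∎

Taking $p=1$ in Lemma 3.2 also shows that $T(\pi_H)<\infty$.

### A.4 Regular policies that approach the optimum

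Let $H_\ell$ be built as in A.1 from the $\ell$ points $u_i=i/(\ell+1)$. Then $|N(u)-\ell u|\le1$ and $N(u)\le2\ell u$. Hence $Z_j\le1$, $\xi\le2$ and $\zeta\le2$. In particular, Lemma 3.2 holds for $\pi'_\ell:=\pi_{H_\ell}$ with $\Xi\Theta\le C$.

**Lemma A.3.** *$T(\pi'_\ell)\to T^*$ as $\ell\to\infty$.*

*Proof.* Let $h_\ell$ be the function $h$ associated with $H_\ell$. By Lemma A.2, $h_\ell\le8$, and $h_\ell\to1$ uniformly on $\{\bar F>p\}$ for each $p>0$.

Let $\pi$ be any policy with $T(\pi)<\infty$. By Lemma 3.1,
$$T(\pi'_\ell)\le m^{\pi'_\ell}(\{\bar F\le p\})+(1+o(1))\int h_\ell\,dm^\pi .$$
The integral tends to $T(\pi)$ by dominated convergence. By Lemma 3.2 and (3), the first term tends to zero with $p$, uniformly in $\ell$. Hence $\limsup_\ell T(\pi'_\ell)\le T(\pi)$. ∎

### A.5 Summing over the levels

Let $\nu=np_*$ and $\Delta=T(\hat\pi_n)-T^*$. Use (2) with $\pi'=\pi'_\ell$. By Lemma A.2, its right side is at most
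$$\sum_j\varepsilon_j\,|m^{\hat\pi_n}-m^{\pi'_\ell}|(J_j).$$

Call a level *good* if $2^j>\nu$ and $\varepsilon_j\le1/2$. Let $\bar\varepsilon\le1/2$ be the largest $\varepsilon_j$ over the good levels, or $0$ if there are none. Together, the good levels contribute at most $\bar\varepsilon\,(T(\hat\pi_n)+T(\pi'_\ell))$.

On every other level, insert $m^0$ and apply Lemma 3.2 to both policies with $p=2^j/n$. If such a level has $2^j>\nu$, then $\varepsilon_j>1/2$, so $\varepsilon_j\le4\varepsilon_j^3$.

Let $\ell\to\infty$ and move the term $\bar\varepsilon\Delta\le\Delta/2$ to the left side. We get
$$\frac\Delta{T^*}\le4\sum_{2^j>\nu}\varepsilon_j+C\,\Xi\Theta\sum_{2^j\le\nu}\varepsilon_j\Big(\frac{2^j}\nu\Big)^\gamma+C\,\Xi\Theta\sum_{2^j>\nu}\varepsilon_j^3\,\frac{2^j}\nu .$$
By Lemma C.1 and Hölder's inequality, $\mathbb E[\Xi\Theta\,\varepsilon_j^k]\le C2^{-jk/2}$ for $k=1,3$. Therefore
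$$\mathrm{Err}(n)\le C\Big(\nu^{-1/2}+\nu^{-\gamma}\sum_{1\le 2^j\le\nu}2^{j(\gamma-1/2)}+\nu^{-1}\Big).$$
We have $\gamma>1/2$ if $\alpha>4/3$, and $\gamma=\kappa$ otherwise. In all cases the right side is at most $C(\psi(\nu)+\nu^{-1})$, which is the first claim.

For the regret, the first busy period has $T(\pi^0)=1/(1-\rho)\le T^*/p_*$. For the others, sum the first claim over $n=1,\dots,K-1$ and use $\sum_{n\le K}\psi(np_*)\le2K\psi(Kp_*)$. ∎

## B Proof of Theorem 4.2

In this appendix we do not normalize $\mathbb ES$. If $F$ is finitely supported, taking $H=F$ gives $h=1$ on $[0,x_H)$. Integrating Lemma D.2 against $dw/w^2$ then shows that $\pi_F$ is optimal and that
$$T(\pi)-T^*\ge(1-\rho)\int_0^\infty\mathbb E[\Gamma_{A_w}]\,\frac{dw}{w^2},\tag{8}$$
where $\Gamma_A$ is the re-entry cost defined in Appendix D.2.

### B.1 Two queues

Let $\lambda=\rho_1$. Fix $\bar p\in(0,1/2]$ such that $\rho_1(1+5\bar p^{1-1/\alpha})<\rho_2$. For $0<p\le\bar p$ and $0<\epsilon\le1/4$, put $x=2p^{-1/\alpha}$ and $\theta_\pm=\frac12\pm\epsilon$. Define
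$$F_\pm:\qquad S=\begin{cases}1&\text{with probability }1-p,\\ 1+x&\text{with probability }p\theta_\pm,\\ 1+3x&\text{with probability }p(1-\theta_\pm).\end{cases}$$
Then $1<\mathbb ES\le1+5p^{1-1/\alpha}$ and $1+3x\le7p^{-1/\alpha}$. So both queues belong to $\mathcal M$, their loads lie in $(\rho_1,\rho_2)$, and $T^*\le6/(1-\rho_2)$.

The rank is at most $2$ on $[0,1)$, and it equals $1+3x-a$ on $[1+x,1+3x)$. On $[1,1+x)$ it equals $\min\{r/\theta,\ r+2x(1-\theta)\}$, where $r=1+x-a$. Consequently:

- Under $F_+$, for $2x-2\epsilon x<w<2x$, we have $A_w=[0,1+x)\cup[1+3x-w,\,1+3x)$.
- Under $F_-$, for $2x<w<2x+2\epsilon x$, we have $A_w=[0,1)\cup[b_w,\,1+3x)$ with $1<b_w\le1+x/2$.

### B.2 A decision that every policy must make

Let the busy period start at time $0$. Let $\mathcal E$ be the event that its first job has size $1+3x$, that a second job of this size arrives before time $x$, and that all its other jobs have size $1$. Given $\mathcal E$, the arrivals and sizes in the busy period have the same law in both queues.

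Let $\tau$ be the length of a busy period started by work $2(1+3x)\le7x$ and fed only by the jobs of size $1$. Then $\mathbb E\tau\le7x/(1-\rho_1)$. By Jensen's inequality and $\lambda px<1$,
$$\mathbb P_\pm(\mathcal E)=p(1-\theta_\pm)\cdot\lambda px(1-\theta_\pm)\,\mathbb E[e^{-\lambda p\tau}]\ge\frac{\rho_1}{16}\,e^{-7/(1-\rho_1)}\,p^2x .$$

On $\mathcal E$, consider the first time at which one of the two long jobs, the *leader*, reaches age $1+2x$. Let $\mathcal D$ be the event that the other long job then has age at least $1+x/2$.

- On $\mathcal E\cap\mathcal D$, take $w$ in the range given for $F_-$. Both jobs have entered $[b_w,1+3x)$ by that time. At the later of the two entries, each still needs at least $x$ units of service. Hence $\Gamma_{A_w}\ge x^2$.
- On $\mathcal E\setminus\mathcal D$, take $w$ in the range given for $F_+$. The leader entered $[1+3x-w,1+3x)$ after time $x$, with $w\ge x$ units left. The other job was then present, and it needed at least $x/2$ units to leave $[0,1+x)$. Hence $\Gamma_{A_w}\ge x^2/2$.

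Both ranges of $w$ have length $2\epsilon x$ and lie below $3x$. By (8), the expected excess response times $\Delta_\pm$ of the learner in the two queues satisfy
$$\Delta_++\Delta_-\ge c'\,\epsilon\,(px)^2\,\big[\mathbb P_-(\mathcal D\mid\mathcal E)+\mathbb P_+(\mathcal D^c\mid\mathcal E)\big],\tag{9}$$
where $c'>0$ depends only on $\rho_1$ and $\rho_2$.

### B.3 The two queues are hard to distinguish

The data of the learner are independent of the current busy period. The bracket in (9) is therefore at least one minus the total variation distance between the two laws of the data.

Suppose that the data contain at most $n'\ge1$ job sizes on average. We can take $n'=n$ for a learner that uses samples, and $n'=K/(1-\rho_2)$ for each of the $K$ online decisions.

The Kullback–Leibler divergence of $F_+$ from $F_-$ is $2p\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16p\epsilon^2$. Interarrival times have the same law in both queues. By Wald's identity, the divergence of the data is at most $16n'p\epsilon^2$.

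Choose $(p,\epsilon)=(\bar p,\ 1/(4\sqrt{n'}))$ if $\alpha\ge4/3$, and $(p,\epsilon)=(\bar p/n',\ 1/4)$ otherwise. The divergence is then at most $1/2$. By Pinsker's inequality, the bracket in (9) is at least $1/2$.

Since $\epsilon(px)^2=4\epsilon p^{2-2/\alpha}$, we obtain $\Delta_++\Delta_-\ge c''(n')^{-\kappa}$ with $c''=c''(\alpha,\rho_1,\rho_2)>0$. As $T^*\le6/(1-\rho_2)$, this proves the bound on the error. Summing over the $K$ busy periods proves the bound on the regret. ∎

## C A Technical Lemma on the Samples

**Lemma C.1.** *Let $u_1,\dots,u_n$ be independent and uniform. For each $q\ge1$, there is $C_q$, independent of $n$ and $j$, such that $\|\xi\|_q\le C_q$ and $\|\varepsilon_j\|_q\le C_q2^{-j/2}$. Moreover, $\|\Xi\Theta\|_{(1+\alpha)/2}\le C$.*

*Proof.* Let $p=\min\{1,2^j/n\}$, so that $1\le np\le2^j$. Bernstein's inequality gives $\|N(p)-np\|_q\le C_q\sqrt{np}$.

Given $N(p)=k$, the points below $p$ are uniform on $(0,p)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [8], $\sup_{u\le p}|N(u)-ku/p|$ then exceeds $r\sqrt k$ with probability at most $2e^{-2r^2}$. These two bounds give $\|Z_j\|_q\le C_q2^{j/2}$.

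The first ratio in the definition of $\xi$ is at most $1+\sum_j2^{1-j}Z_j$, so its moments are bounded. The second is at most $1+\max_{k\le n+1}nu_{(k)}/k$, where $u_{(1)}\le\dots\le u_{(n)}$ are the ordered points and $u_{(n+1)}=1$. For $r\ge2$, the Chernoff bound gives $\mathbb P(nu_{(k)}>rk)\le e^{-rk/8}$. A union bound over $k$ proves the claim on $\xi$. The claim on $\varepsilon_j$ follows by the Cauchy–Schwarz inequality.

Finally, $N(u)=0$ for $u\le u_{(1)}$, so $\zeta\le\xi\,(1+1/(nu_{(1)}))$. Hence
$$\Xi\Theta\le C\xi^4\big(1+(nu_{(1)})^{-1/\alpha}\big).$$
Since $\mathbb P(nu_{(1)}\le r)\le r$, the last factor has bounded moments of every order below $\alpha$. Hölder's inequality concludes the proof. ∎

## D Generic Lemmas on M/G/1 Queues

### D.1 Rank functions

Between consecutive atoms of $H$, and before the first one, $R$ is a minimum of finitely many strictly decreasing affine functions. It is right-continuous. Hence each $A_w$ is a finite union of intervals $[b,c)\subset[0,x_H)$.

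**Lemma D.1.** *Let $a<x_H$, and let $a^+$ be the largest atom that attains the minimum defining $R(a)$. Then:*

*(i) $R\le R(a)$ on $[a,a^+)$, and $R(a^+)>R(a)$.*

*(ii) $\int_a^{x_H}\bar H(t)/\bar R(a,t)\,dt=\bar H(a)$.*

*(iii) $\int_z^\infty\bar H\,\mathbf 1_{A_w}\le w\bar H(z)$ for all $z\ge0$ and $w>0$.*

*Proof.* Let $\phi(t)=\int_a^t\bar H-R(a)(\bar H(a)-\bar H(t))$. This function is nonnegative at $a$ and at later atoms, and it increases between them. So $\phi\ge0$ on $[a,x_H]$, and $\phi(a^+)=0$.

For $t\in[a,a^+)$, the inequality $\phi(a^+)-\phi(t)\le0$ gives $R(t)\le R(a)$. For every atom $b>a^+$ we have $\phi(b)-\phi(a^+)>0$, which gives $R(a^+)>R(a)$. This proves (i).

Set $a_0=a$ and $a_{i+1}=a_i^+$ until $x_H$ is reached. By (i), $\bar R(a,t)=R(a_i)$ for $t\in[a_i,a_{i+1})$. This interval therefore contributes $\bar H(a_i)-\bar H(a_{i+1})$ to the integral in (ii), and the sum telescopes.

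By (i) again, $A_w\cap[z,\infty)$ is a finite disjoint union of intervals $[b,b^+)$ with $R(b)\le w$. Each contributes at most $w(\bar H(b)-\bar H(b^+))$ to the integral in (iii). ∎

### D.2 A conservation law

Let $A$ be a finite union of bounded intervals $[b,c)$. Let $c(a)$ be the right end of the component of $A$ that contains $a$, with $c(a)=a$ if $a\notin A$. Define
$$v_A(a):=\frac1{\bar F(a)}\int_a^{c(a)}\bar F,\qquad\rho_A:=\lambda v_A(0)\le\rho,\qquad\Phi_A:=\int_A\int_a^{c(a)}\bar F(t)\,dt\,da .$$

The *$A$-work* is $W(t):=\sum_j\big(\min\{S_j,c(a_j)\}-a_j\big)$, where the sum is over the jobs present and $a_j$ is the current age of job $j$. It decreases at the rate $r(t)\le1$ given to the jobs with age in $A$. It jumps at arrivals and at *re-entries*, which are the moments when a job reaches the left end $b>0$ of a component.

For each jump, let $X$ be its size and $W_-$ the value just before it. Simultaneous re-entries are processed one after another. Almost surely, no re-entry coincides with an arrival. Let $\Gamma_A$ be the sum of $W_-X$ over the re-entries of one busy period.

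**Lemma D.2.** *For every policy $\pi$,*
$$(1-\rho_A)\int v_A\,dm^\pi\ge\Phi_A+(1-\rho)\,\mathbb E[\Gamma_A].$$
*If $\pi=\pi_H$ and $A=A_w$, then $\Gamma_A=0$ and equality holds. In that case, the stationary mean of $W$ is $\lambda\Phi_A/(1-\rho_A)$.*

*Proof.* We consider one busy period and set $W=0$ outside it. By non-clairvoyance, a job observed at age $a$ has its size distributed as $S$ given $S>a$. Hence $\int v_A\,dm^\pi=(1-\rho)\,\mathbb E\int W\,dt$.

The process $W^2/2$ starts and ends at zero, so
$$\int rW\,dt=\sum_{\rm jumps}\big(W_-X+X^2/2\big).$$
By the compensation formula for Poisson arrivals, the terms $W_-X$ at arrivals have total mean $\rho_A\,\mathbb E\int W\,dt$.

For each component $[b,c)$, a job of size $S$ causes one jump of size $(\min\{S,c\}-b)^+$. The terms $X^2/2$ of one job thus have total mean $\Phi_A$. By Wald's identity,
$$\mathbb E\int rW\,dt=\rho_A\,\mathbb E\int W\,dt+\mathbb E[\Gamma_A]+\frac{\Phi_A}{1-\rho}.$$
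Since $r\le1$, the inequality follows when $\mathbb E\int W\,dt$ is finite. It is trivial otherwise.

Now let $\pi=\pi_H$ and $A=A_w$. One job is served at a time, and a job outside $A$ is served only when $W=0$. So $rW=W$ and $\Gamma_A=0$. The same computation, stopped at a fixed time $t$, gives $(1-\rho_A)\,\mathbb E\int_0^tW\le\Phi_A/(1-\rho)$. Thus $\mathbb E\int W\,dt$ is finite, and equality holds. Busy periods start at rate $\lambda(1-\rho)$, which gives the stationary mean. ∎

### D.3 The time spent at each age

Insert a tagged job of infinite size into the stationary queue run by $\pi_H$. Let $\sigma(I)$ be the mean time it spends with its age in $I$. A job of size $x$ behaves like the tagged job until it reaches age $x$, and Poisson arrivals see time averages. Hence $m^{\pi_H}(da)=\bar F(a)\,\sigma(da)$. Likewise, $m^0(da)=\bar F(a)\,\sigma^0(da)$ with $\sigma^0(da):=da/(1-\rho)$.

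Let $w(x):=\sup\{R(a):a<\min\{x,x_H\}\}$. Let $d(a):=\min\{t:R(t)\ge R(a)\}$ for $a<x_H$, and $d(a):=\infty$ for $a\ge x_H$. Finally, set
$$\varrho(a):=\lambda\int_0^{d(a)}\bar F,\qquad\delta(a):=\frac{\rho-\varrho(a)}{1-\varrho(a)}\in[0,1].$$

**Lemma D.3.** *For all $x>0$,*
$$(1-\rho)\,|\sigma-\sigma^0|([0,x))\le\frac{\lambda\Phi_{A_{w(x)}}}{1-\rho}+2\int_0^x\delta(a)\,da .$$

*Proof.* Until the tagged job reaches age $x$, an earlier job is served only at ages in $A_{w(x)}$. When $x>x_H$, this uses the rule that ties go to the latest arrival.

The time to reach age $x$ is therefore at most a busy period started by $x$ plus the $A_{w(x)}$-work found on arrival. By Lemma D.2,
$$(1-\rho)\,\sigma([0,x))\le x+\frac{\lambda\Phi_{A_{w(x)}}}{1-\rho}.\tag{10}$$

Conversely, jobs arrive at rate $\lambda$ while the tagged job is served at age $a$. After such an arrival, the tagged job waits at least until this job and all later ones have finished or reached age $d(a)$. That takes at least a busy period of the queue with sizes $\min\{S,d(a)\}$, whose mean is $\varrho(a)/(\lambda(1-\varrho(a)))$. Hence
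$$\sigma(da)\ge\frac{da}{1-\varrho(a)}=\frac{1-\delta(a)}{1-\rho}\,da .$$

We can thus write $(1-\rho)(\sigma-\sigma^0)(da)=e(da)-\delta(a)\,da$ with a nonnegative measure $e$. By (10),
$$e([0,x))\le\frac{\lambda\Phi_{A_{w(x)}}}{1-\rho}+\int_0^x\delta(a)\,da .$$
Adding $\int_0^x\delta(a)\,da$ proves the lemma. ∎
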